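# Non-stationary Continuum-armed Bandits: Optimal Dynamic Regret in Terms of the Distance Travelled

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning a hyperparameter in a live system can be modelled as a bandit problem whose Lipschitz mean reward changes over time. On the unit interval, Lu et al. (WSDM 2022) obtained dynamic regret $\tilde O(\Gamma^{1/4}T^{3/4})$ for a known number $\Gamma$ of changes. Later work reached $\tilde O(\tilde L^{1/3}T^{2/3})$ for an unknown number $\tilde L$ of significant phases. Both bounds count changes, however little the best arm moves at each of them. We show that the count can be replaced by the distance travelled. Our method needs no information about the non-stationarity. With high probability, its regret is $\tilde O((1+P)^{1/3}T^{2/3})$ against every sequence of arms of path length $P$, even if the reward function changes arbitrarily in every round. This implies both earlier rates up to logarithmic factors. For an optimum that drifts once across the interval, it lowers the known bound from $T^{3/4}$ to the stationary rate $T^{2/3}$. More generally, in every fixed dimension we determine the minimax regret, up to logarithmic factors, for every budget on the number of moves at each distance scale. One algorithm attains all of these rates.

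**KEYWORDS:** continuum-armed bandits, dynamic regret, path length, hyperparameter optimization

## 1 INTRODUCTION

Retrieval and advertising systems depend on thresholds, step sizes and other continuous hyperparameters whose best values change with the traffic. Lu et al. [11] modelled their online tuning as a bandit problem on $[0,1]$ with a time-varying Lipschitz mean reward. Given a bound $\Gamma$ on the number of changes, their methods have dynamic regret $\tilde O(\Gamma^{1/4}T^{3/4})$ over $T$ rounds. Nguyen, Gaucher and Vernade [13] improved this to $\tilde O(\tilde L^{1/3}T^{2/3})$ in expectation, where $\tilde L\le\Gamma+1$ counts significant phases and need not be known.

The latter rate is optimal when every change may send the best arm anywhere. A best configuration may instead move often and by small amounts. Consider a peak that crosses the interval once,
$$\mu_t(a)=\big(1/4-|a-t/T|\big)_+ .\tag{1}$$
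Here $\Gamma$ is of order $T$, and the bound of [13] is of order $T^{3/4}$, although the optimum travels a total distance $P<1$. Discretization does no better. A grid of spacing $\varepsilon$ has $1/\varepsilon$ arms, and the rounded optimum makes about $P/\varepsilon$ switches. Optimal switching-regret bounds [2, 19] then give $\tilde O(T^{2/3}+P^{1/4}T^{3/4})$, because they charge each small step for a search of the whole interval.

Searching near the current best arm is the natural remedy, but the learner does not know which arm that is. The landscape may flatten for a long time. It may also produce many temporary peaks that look as good as the lasting one, and the learner can afford to follow only a few of them.

In this paper, we overcome these difficulties and prove the optimal bound $\tilde O((1+P)^{1/3}T^{2/3})$. It holds with high probability, for all comparator sequences at once, and without knowledge of $P$. For $P\ge1$ it improves the discretization bound by a factor $(T/P)^{1/12}$. It is a case of a multi-scale bound on $[0,1]^d$, for which we also prove a matching lower bound.

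**Table 1: Dynamic regret bounds on $[0,1]$, without logarithmic factors.**

| Method | Bound | Tuned with | Bound on (1) |
|---|---|---|---|
| Lu et al. [11] | $\Gamma^{1/4}T^{3/4}$ | $\Gamma$ | $T$ |
| Nguyen et al. [13] | $\tilde L^{1/3}T^{2/3}$ | – | $T^{3/4}$ |
| Grid with [2] or [19] | $T^{2/3}+P^{1/4}T^{3/4}$ | $P$ | $T^{3/4}$ |
| This paper | $(1+P)^{1/3}T^{2/3}$ | – | $T^{2/3}$ |

## 2 RELATED WORK

The stationary Lipschitz bandit on $[0,1]^d$ has minimax regret $\tilde\Theta(T^{(d+1)/(d+2)})$ [7, 8]. For finitely many arms, adaptation to unknown non-stationarity was developed in [3, 16, 17]. Nguyen et al. [13] extended the significant shifts of Suk and Kpotufe [16] to a continuum. They also obtained $\tilde O(T^{2/3}+V^{1/4}T^{3/4})$ for total variation $V$ of the means. Akhtar, Roy and Gujar [1] analyzed the same algorithm for gaps that are Hölder in time, with rate $T^{3/4}$ in the Lipschitz case. The lower bounds in these settings let the optimum jump across the domain, so they do not preclude our result.

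Path length is the standard measure of non-stationarity in online convex optimization [18, 21], and it has been studied for convex bandits [10, 20]. In particular, Liu et al. [10] obtain the rate $P^{1/3}T^{2/3}$ for convex losses when $P$ is known, with an additional $T^{3/4}$ term when it is not. We assume neither convexity nor unimodality. To our knowledge, the optimal dependence on path length was not known for general Lipschitz rewards.

Our construction draws on several earlier ideas. Zhang [19] obtained near-optimal switching regret for finitely many arms against an oblivious adversary, without knowing the number of switches. From that work we take the use of challengers on dyadic intervals, which start with tiny weight and earn reward relative to a learner trained on separate random rounds. Our individual tests also resemble unbalanced exponential weights [9] and implicit exploration [12]. Memory-bounded expert algorithms [14, 15] keep a small pool and design evictions so that a newcomer has little influence on its competitors. Our admission rule is a recursive form of that idea. Log-uniform search radii are familiar from small-world routing [6], and stacking weak learners is the principle of online boosting [4, 5]. The parts developed here are the recursive search with its analysis, and the geometric allocation of rounds that pays for stacking under bandit feedback.

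## 3 PRELIMINARY

The arm set is $[0,1]^d$ with the maximum norm, where $d$ is fixed. In round $t\in[T]$ the learner pulls an arm $I_t$ and sees only its reward, which has mean $\mu_t(I_t)$. We keep two assumptions of [11] and drop piecewise stationarity.

- Rewards lie in $[0,1]$ and are independent across rounds. Their distributions are fixed before play.
- Every $\mu_t$ is $1$-Lipschitz.

The regret against a sequence of arms $u=(u_1,\dots,u_T)$ is
$$\mathrm{Reg}(u)=\sum_{t=1}^T\big[\mu_t(u_t)-\mu_t(I_t)\big].$$
The dynamic regret is $\mathrm{DR}(T)=\mathrm{Reg}(a^*)$ for any sequence $a^*$ of maximizers.

The path length and the $d$-variation of $u$ are
$$P(u)=\sum_{t<T}\|u_{t+1}-u_t\|,\qquad P_d(u)=\max_{t_1<\dots<t_m}\sum_{i<m}\|u_{t_{i+1}}-u_{t_i}\|^d .$$
We have $P_d(u)\le P(u)$. In an environment with $\Gamma$ changes, we can choose $a^*$ with $P(a^*)\le\Gamma$.

For $r\in\{1,\frac12,\frac14,\dots\}$, let $N_u(r)$ be the least number of intervals partitioning $[T]$ such that $u$ has diameter at most $r$ on each. We call $N_u$ the *movement profile* of $u$. For any profile $N$, define
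$$\Phi(N)=\max_r\ \min\Big\{rT,\ \big(N(r)\,r^d\big)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}\Big\},$$
and write $\Phi(u)=\Phi(N_u)$.

Cut $[T]$ greedily into maximal intervals of diameter at most $r$. Each cut exhibits a displacement larger than $r$, and these displacements occur over non-overlapping time spans. Hence $N_u(r)\le1+P_d(u)/r^d$. Together with the term $r=1$, this gives
$$T^{\frac{d+1}{d+2}}\le\Phi(u)\le\big(1+P_d(u)\big)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}.\tag{2}$$

We assume that $T\ge2$ is a power of two. Otherwise we append rounds of zero reward and repeat the last comparator arm, which at most doubles $\Phi$. For a failure probability $\delta\in(0,1)$, set
$$\Lambda=\lceil200\ln(T/\delta)\rceil,\qquad \rho=\Lambda^{-5},\qquad \gamma=\frac1{8\Lambda^6},\qquad s_0=T^{\frac1{d+2}}.$$
Then $1+\log_2T\le\Lambda$ and $\Lambda^{12}Te^{-\Lambda}\le\delta$. We write $\mu_t(p)$ for the mean reward of an arm drawn from a distribution $p$. Constants $C_d$ and $O_d(\cdot)$ depend only on $d$.

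## 4 METHOD

We first build a basic method that removes a fraction $\gamma$ of the regret of any fixed baseline. We then stack copies of it to remove the rest.

### 4.1 Improving a Baseline

Let $p_1,\dots,p_T$ be fixed distributions over arms, where $p_t$ can be sampled in round $t$. The *advantage* of an arm is $f_t(x)=\mu_t(x)-\mu_t(p_t)$.

A *type* is a pair $(s,\ell)$ of powers of two with $1\le s\le s_0$ and $1\le\ell\le s^2$. Its *grid* consists of the centers of the $s^d$ cubes of side $1/s$. Its *blocks* are the dyadic intervals of $\ell$ rounds, and its *windows* are the dyadic intervals of at least $\ell$ rounds. A window $U$ contains $|U|$ rounds. If it is not a block, its left and right halves are $U^-$ and $U^+$. All types run side by side.

**Tests.** A test examines one grid arm $x$ during one block. It occupies one of $\Lambda^5$ *slots* and holds a weight $w$, initially $\rho/s^2$.

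In each round we select a slot uniformly at random. If it holds no running test, we pull an arm from $p_t$. Otherwise we do one of the following, where $y$ denotes one minus the observed reward:
$$
\begin{array}{lll}
\text{with probability }1/2: & \text{pull from }p_t, & w\leftarrow w\,(1+2y/s);\\
\text{with probability }w: & \text{pull }x, & w\leftarrow w\big/\big(1+y/(sw)\big);\\
\text{otherwise}: & \text{pull from }p_t, & \text{no update.}
\end{array}\tag{3}
$$
The test stops with a *success* as soon as $w>1/2$. Otherwise it stops at the end of its block. The distribution $q_t$ of the pulled arm therefore satisfies
$$\mu_t(q_t)-\mu_t(p_t)=\rho\sum_{\text{running tests}}w\,f_t(x).\tag{4}$$

**Searches.** Tests are created by searches. Each type has a *root search*, whose window is $[T]$. In each block, with probability $s/s_0$, it draws a uniform grid arm and tests it.

Every other search has a window $W$ and a grid arm $x$, called its *anchor*. In each block of $W$ it runs two tests. The first tests $x$. For the second, it draws a radius $r$ uniformly from $\{1/s,2/s,4/s,\dots,1\}$ and tests a uniform grid arm within distance $r$ of $x$.

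Each random draw of an arm, by either kind of search, is a *seed*. Different draws are different seeds even if their arms agree.

**Admission.** Seeds may open searches of their own. Suppose a seed is drawn in block $b$ by a search with window $W$. For each window $U\subseteq W$ with $b\subseteq U^-$, the seed is a *candidate* for $U^+$, unless it was rejected earlier. If admitted, it opens a search on $U^+$ anchored at its own arm.

The *family* of a seed consists of its own test and the families of the searches it opens. The family of a search consists of its anchor tests and the families of its seeds. All tests in the family of a search lie in that search's window. The *score* of a candidate for $U^+$ is the number of successes of its family in $U^-$.

The *address* of a seed lists the blocks in which its ancestors and the seed itself were drawn, oldest first. At the end of $U^-$, we order the candidates for $U^+$ lexicographically by address. A candidate is admitted if and only if
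$$\text{its score}\ >\ \frac{|U^+|}{s^2}+\frac1\Lambda\,\big(\text{total score of the preceding candidates}\big).\tag{5}$$
The first term makes a search pay for its tests in advance. The second limits the number of searches.

Candidates for the same window $U^+$ have disjoint families. Indeed, a search descending from a seed drawn in $U^-$ starts after that seed's block, so its window cannot contain $U$.

There are at most $T$ successes in total, since each round updates at most one test. If $j\ge1$ candidates are admitted for $U^+$, then (5) gives $(1+1/\Lambda)^{j-1}\le T$. Hence $j\le1+2\Lambda\ln T\le\Lambda^2/2$. We reserve two slots for each combination of type, window length and rank among the admitted candidates, giving the root rank one. This uses at most $\Lambda^5$ slots.

> **Algorithm 1** Family Search
>
> 1. Open the root search of every type.
> 2. **For** $t=1,\dots,T$:
>    - For each type, if some window $U^+$ begins at $t$, admit its candidates by (5).
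>    - For each type whose block begins at $t$, let its current searches create their tests.
>    - Select a uniform slot and play according to (3), or from $p_t$ if the slot is idle.
>    - Record any success, and close the tests and searches that have ended.

**Theorem 4.1.** *Fix a baseline $p_1,\dots,p_T$ and a sequence $u$. With probability at least $1-3\Lambda^4Te^{-\Lambda}$, Family Search satisfies*
$$\sum_{t=1}^T\big[\mu_t(q_t)-\mu_t(p_t)\big]\ \ge\ \gamma\sum_{t=1}^T\big[\mu_t(u_t)-\mu_t(p_t)\big]-C_d\Lambda^5\Phi(u).$$

### 4.2 Stacking the Improvements

We now use the output of one copy as the baseline of the next. Early copies have poor baselines, so the rounds spent training them are costly. We therefore give them geometrically fewer rounds. Let $n=\lceil\gamma^{-1}\ln T\rceil\le\Lambda^7$ and
$$\pi_0=(1-\gamma)^n\le1/T,\qquad \pi_k=\gamma(1-\gamma)^{n-k}\quad(k=1,\dots,n).$$
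These numbers sum to one.

Layer $0$ always plays one fixed arm. Layer $k\ge1$ is a copy of Algorithm 1 with horizon $T$, whose clock advances only on rounds assigned to it. It prepares the tests for its next round at initialization and immediately after each of its own rounds.

Let $q_t^k$ be the distribution that layer $k$ would play if round $t$ were assigned to it. Its baseline in that round is $q_t^{k-1}$. Sampling this baseline does not update any lower layer.

> **Algorithm 2** Stacked Family Search
>
> **Require:** horizon $T$, failure probability $\delta$
> 1. Initialize layers $0,\dots,n$.
> 2. **For** $t=1,\dots,T$:
>    - Draw a layer $k_t\sim\pi$, independently of the past.
>    - Let layer $k_t$ play one round, and update only that layer.

Our main result is the following.

**Theorem 4.2.** *With probability at least $1-\delta$, Algorithm 2 satisfies, simultaneously for all sequences $u$,*
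$$\mathrm{Reg}(u)\ \le\ C_d\Lambda^{19}\,\Phi(u)\ \le\ C_d\Lambda^{19}\big(1+P_d(u)\big)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}.$$
*In particular, on $[0,1]$,*
$$\mathrm{DR}(T)\le\tilde O\big((1+P(a^*))^{1/3}\,T^{2/3}\big).$$

The dependence on the whole movement profile is optimal.

**Theorem 4.3.** *Let $N(r)\in[T]$ be nonincreasing in $r$, with $N(1)=1$. For every algorithm, even one that knows $N$, there is a piecewise stationary environment with $N_{a^*}\le N$ and*
$$\mathbb E[\mathrm{DR}(T)]\ge\Phi(N)/40 .$$
*Likewise, for every $0\le P\le T-1$ there is one with $P(a^*)\le P$ and $\mathbb E[\mathrm{DR}(T)]\ge\frac1{80}(1+P)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}$.*

**Remark 4.1.** By the definition in [13], a significant phase of length $h$ has an arm whose cumulative gap over the phase is $O(h^{2/3}\log T)$. Following these arms gives a comparator of path length at most $\tilde L-1$. Theorem 4.2 thus yields $\mathrm{DR}(T)\le\tilde O(\tilde L^{1/3}T^{2/3})$ with high probability.

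The improvement can be polynomial. In example (1), the least cumulative gap of a fixed arm over $h$ consecutive rounds is $\Theta(h^2/T)$ for $2\le h\le T/4$. Completed significant phases therefore have length $\tilde\Theta(T^{3/4})$. The bound of [13] is then $\tilde\Theta(T^{3/4})$, whereas ours is $\tilde O(T^{2/3})$.

**Remark 4.2.** A layer needs to store only the seeds of the current blocks and the seeds that own a running search. Addresses have length at most $\Lambda$, because windows shrink along a line of descent. Algorithm 2 therefore uses a polylogarithmic number of arithmetic operations per round.

## 5 ANALYSIS

### 5.1 Proof of Theorem 4.1

Let $E_{s,\ell}$ be the total number of successes of type $(s,\ell)$. We first show that successes translate into reward.

**Lemma 1.** *With probability at least $1-(1+\Lambda^2)e^{-\Lambda}$,*
$$\sum_{t=1}^T\big[\mu_t(q_t)-\mu_t(p_t)\big]\ge\frac14\sum_{s,\ell}sE_{s,\ell}-\frac T{s_0}-\sqrt{2T\Lambda}.$$

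*Proof.* The first update in (3) increases $sw$ by $2wy\le1$. The second decreases it by $wy/(w+y/s)$, which lies in $[0,1]$ and is at least $y-1/(sw)$. The conditional expected change of $sw$ in one round is therefore at most $\rho wf_t(x)+\rho/s$.

Only one test is updated per round, so the total change in a round lies in $[-1,1]$. By (4) and the Azuma–Hoeffding inequality, except with probability $e^{-\Lambda}$,
$$
\begin{aligned}
\sum_t\big[\mu_t(q_t)-\mu_t(p_t)\big]+\sqrt{2T\Lambda}
&\ge\sum_{\text{tests}}\Big[s(w_{\rm end}-w_{\rm start})-\frac{\rho\ell}s\Big]\\
&\ge\sum_{\text{tests}}\Big[\frac s2\,\mathbb 1[\text{success}]-\frac{2\rho\ell}s\Big].
\end{aligned}
$$
Call $2\rho\ell/s$ the cost of a test, and fix a type.

A search on $U^+$ costs $4\rho|U^+|/s$. By (5), this is at most $4\rho s$ times the score that opened it. For each window length, these scores sum to at most $E_{s,\ell}$, since candidates have disjoint families. All non-root searches together cost at most $4\rho\Lambda sE_{s,\ell}\le sE_{s,\ell}/4$.

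The number of root tests is binomial with mean $\lambda=sT/(s_0\ell)\ge1$. By a Chernoff bound, it is at most $2\lambda+\Lambda\le2\Lambda\lambda$, except with probability $e^{-\Lambda}$. These tests cost at most $4\Lambda\rho T/s_0$. Summed over at most $\Lambda^2$ types, this is at most $T/s_0$. □

**Choice of scale.** Write $\Phi=\Phi(u)$. We may assume $\Phi<T$, since otherwise the theorem is trivial. Let $s$ be the largest power of two strictly below $T/\Phi$. By (2), $1\le s\le s_0$.

Every dyadic $r\in[1/s,1]$ has $rT>\Phi$. The definition of $\Phi$ then forces $N_u(r)r^d\le\Phi^{d+2}/T^{d+1}$. Setting $M=\max_{1/s\le r\le1}N_u(r)(rs)^d$, we obtain
$$sM\le\Phi,\qquad T/s\le2\Phi,\qquad s^ds_0\le T/s_0\le\Phi .\tag{6}$$

Take a partition attaining $N_u(1/s)$. On each of its intervals, let $\bar u_t$ be the grid arm nearest to the first arm of $u$ in that interval. Then $\|\bar u_t-u_t\|\le3/(2s)$, and $\bar u$ switches fewer than $N_u(1/s)\le M$ times.

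Let $A=2\Lambda^6s$. A dyadic interval $U$ is *rich* if $\sum_{t\in U}f_t(\bar u_t)\ge A$. A *target* of type $(s,\ell)$ is a rich block on which $\bar u$ is constant. Let $Z_\ell$ be the number of such targets.

**Lemma 2.** *The targets satisfy*
$$\sum_\ell Z_\ell\ge\frac1A\sum_{t=1}^Tf_t(\bar u_t)-1-\Lambda M-\frac T{s^2}.\tag{7}$$
*Moreover, a test of the arm $\bar u$ on a given target, in a given slot, succeeds with probability at least $1-e^{-\Lambda}$.*

*Proof.* Let $j(U)$ count the rich dyadic subintervals of $U$, including $U$ itself. We claim that $\sum_{t\in U}f_t(\bar u_t)\le A(1+j(U))$. This is immediate if $U$ is not rich. If $U$ is rich, it has at least two rounds, and the claim follows by adding the claims for its halves.

At most $\Lambda M$ dyadic intervals contain a switch of $\bar u$, and at most $T/s^2$ are longer than $s^2$. Every other rich interval is a target. This proves (7).

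For the second statement, let $x$ be the tested arm. Using $1/(1+z)\le1-z+z^2$ for $z\ge0$ in (3), we get
$$\mathbb E\big[w_t/w_{t+1}\mid\text{past}\big]\le1-\rho f_t(x)/s+2\rho/s^2 .$$
Hence
$$\frac{w_{\rm start}}{w_{t+1}}\exp\Big(\sum_{\tau\le t}\big[\rho f_\tau(x)/s-2\rho/s^2\big]\Big),$$
with the sum taken within the block and the process stopped at success, is a nonnegative supermartingale starting from one. If the test fails, its final value is at least $2\rho s^{-2}e^{2\Lambda-2\rho}\ge e^\Lambda$. Markov's inequality finishes the proof. □

Generate in advance the selected slots and the random variables that determine pulls and rewards. The outcome of any possible test is then a fixed function of its block, slot and arm. Except with probability $\Lambda^4Te^{-\Lambda}$, testing $\bar u$ succeeds on every target in every slot of its type. We fix such a realization. Only the seeds remain random, and we generate them from one independent variable per block and slot.

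Fix $\ell$. We will show that $E_{s,\ell}$ is not much smaller than $Z_\ell$.

**Depth-first order.** We reveal the run of this type in an order different from time. To reveal a search, go through its blocks from left to right. In each block:

1. Reveal the anchor test, if there is one.
2. Draw the seed, if there is one, and reveal its test.
3. Process that seed's candidacies in chronological order. Whenever it is admitted, reveal the new search completely before continuing.

This produces the same run as Algorithm 1. Candidates for one window are never ancestors of each other, so they are visited in lexicographic order. When (5) is evaluated for a candidate, its own family in $U^-$ and the families of all preceding candidates are already revealed. The same information determines its rank, and hence its slots.

At any moment of this procedure, let $e(U)$ be the number of successes revealed so far in $U$. We call $e$ the current *count*. It may include successes that are later in time than the block being processed. The next seed is nevertheless drawn from a variable that has not been examined.

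**The cost of finding a target.** A search on $W$ is *well anchored* if it is the root, or if its anchor equals $\bar u_t$ for some $t$ in the parent window of $W$. Define $c(W)$ as follows.

- For the root window, $c([T])=\Lambda s^{d-1}s_0$.
- If $\bar u$ is constant on the parent of $W$, then $c(W)=0$.
- Otherwise $c(W)=\Lambda^2(12rs)^d$, where $r$ is the smallest dyadic radius in $[1/s,1]$ that bounds the diameter of $u$ on the parent.

In the last case, $\bar u$ has diameter at most $\min(1,4r)$ on the parent. A ball of this radius contains at most $(12rs)^d$ grid arms. So whenever $c(W)>0$, a well-anchored search draws the arm $\bar u$ on any given target in $W$ with conditional probability at least $\Lambda/c(W)$. We call this a *hit*.

Among parent windows of one length, at most $N_u(1/s)$ fall in the last case with $r=1/s$. At most $N_u(r/2)$ do so with a given $r>1/s$, since each contains a cut of the partition attaining $N_u(r/2)$. Summing over lengths and radii gives
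$$\sum_Wc(W)\le2\cdot24^d\Lambda^4M+\Lambda s^{d-1}s_0 .\tag{8}$$

**Values.** Given a count $e$, charge each window
$$m_e(U)=c(U)+|U|/s^2+e(U)/\Lambda .$$
Its gross value $V_e$ and net value $v_e$ are defined recursively by
$$V_e(U)=\begin{cases}\mathbb 1[U\text{ is a target}],&U\text{ a block},\\ v_e(U^-)+v_e(U^+),&\text{otherwise},\end{cases}\qquad v_e(U)=\big(V_e(U)-m_e(U)\big)_+ .$$
For a target $b\subseteq U$, set $G_e(b,b)=1$ and
$$G_e(b,U)=\begin{cases}G_e(b,U^-)-m_e(U^-)+v_e(U^+),&b\subseteq U^-,\\ G_e(b,U^+)-m_e(U^+),&b\subseteq U^+.\end{cases}$$
Call $b$ *$e$-viable in $W$* if $G_e(b,U)>m_e(U)$ for every window $U$ with $b\subseteq U\subsetneq W$. As we will see, a hit on a viable target passes every admission in $W$.

Increasing $e$ cannot decrease $m_e$, and cannot increase $V_e$, $v_e$ or $G_e$. It can therefore only shrink the set of viable targets. Since there are at most $\Lambda$ window lengths, counts $e'\ge e$ also satisfy
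$$V_e(W)-V_{e'}(W)\le\sum_{U\subsetneq W}\frac{e'(U)-e(U)}\Lambda\le e'(W)-e(W).\tag{9}$$

**Lemma 3.** *At least $V_e(W)$ targets are $e$-viable in $W$. If $b$ is one of them and $j$ others precede it, then $G_e(b,W)\ge V_e(W)-j$.*

This deterministic lemma is proved in Appendix A. The next lemma is the main step.

**Lemma 4.** *Except with probability $\Lambda^2Te^{-\Lambda}$, the following holds for every well-anchored search. If its window is $W$ and the count is $e$ when we begin to reveal it, then its family has at least $v_e(W)$ successes.*

*Proof.* Consider a well-anchored search with $c(W)>0$. Let $e_b$ be the count just before its random draw in block $b$. Call $b$ *eligible* if it is $e_b$-viable in $W$. Eligibility is determined before the draw. So the probability that the first $\lfloor c(W)\rfloor+1$ eligible blocks exist and none is hit is at most $e^{-\Lambda}$.

There are at most $\Lambda^2T$ possible searches, indexed by window and rank. We exclude this event for all of them and argue by induction on $|W|$.

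If $c(W)=0$, the anchor equals $\bar u$ throughout $W$. Its tests succeed on all targets in $W$, and there are at least $v_e(W)$ of these.

Now let $c(W)>0$, and suppose first that some eligible block is hit. Let $b$ be the first such block, and put $e'=e_b$. Every earlier $e'$-viable target was eligible in its turn, by monotonicity, and was not hit. There are at most $c(W)$ of them, so Lemma 3 gives
$$G_{e'}(b,W)\ge V_{e'}(W)-c(W).\tag{10}$$

We claim that the family of the seed drawn in $b$ has at least $G_{e'}(b,U)$ successes in every window $U$ with $b\subseteq U\subseteq W$. We prove this upward from $b$, checking along the way that the seed is never rejected.

- For $U=b$, the seed's own test succeeds.
- If $b\subseteq U^+$, the claim follows from $G_{e'}(b,U)\le G_{e'}(b,U^+)$.
- If $b\subseteq U^-$, the seed's score is at least $G_{e'}(b,U^-)$, which exceeds $m_{e'}(U^-)$ by viability. The families of the preceding candidates were revealed before the seed was drawn, so their total score is at most $e'(U^-)$. Thus (5) admits the seed. The new search on $U^+$ is well anchored. When we begin to reveal it, the count inside $U^+$ still equals $e'$, because all successes revealed since the draw lie in $U^-$. By the outer induction, it adds at least $v_{e'}(U^+)$ successes.

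This proves the claim. Before drawing this seed, the search on $W$ had already produced $e'(W)-e(W)$ other successes. By (10) and (9), its family has at least
$$e'(W)-e(W)+V_{e'}(W)-c(W)\ \ge\ V_e(W)-c(W)\tag{11}$$
successes.

If no eligible block is hit, let $e'$ be the count after the search has been revealed. Every $e'$-viable target was eligible, so Lemma 3 gives $V_{e'}(W)\le c(W)$. The family has $e'(W)-e(W)$ successes, so (11) is again a lower bound.

In both cases the number of successes is at least $(V_e(W)-c(W))_+\ge v_e(W)$. □

Apply Lemma 4 to the root, where $e=0$. It gives
$$E_{s,\ell}\ge v_0([T])\ge Z_\ell-\sum_Wc(W)-\Lambda T/s^2 .$$
By (6) and (8), $sE_{s,\ell}\ge sZ_\ell-O_d(\Lambda^4\Phi)$. Now sum over $\ell$, and use (7) and $s/(4A)=\gamma$. Replacing $\bar u$ by $u$ changes the total advantage by at most $3T/(2s)\le3\Phi$. We obtain
$$\frac s4\sum_\ell E_{s,\ell}\ge\gamma\sum_{t=1}^Tf_t(u_t)-O_d(\Lambda^5\Phi).$$

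Lemma 1 completes the proof, since the other types contribute nonnegative terms and $\sqrt T\le T/s_0\le\Phi$. The total failure probability is at most
$$(1+\Lambda^2+\Lambda^4T+\Lambda^3T)e^{-\Lambda}\le3\Lambda^4Te^{-\Lambda}.\qquad\square$$

### 5.2 Proof of Theorem 4.2

Fix $u$. Let
$$R_k=\sum_{t=1}^T\big[\mu_t(u_t)-\mu_t(q_t^k)\big],$$
where the sum includes rounds assigned to other layers. For $k\ge1$, put
$$X_t^k=\mu_t(q_t^k)-\mu_t(q_t^{k-1})-\gamma\big[\mu_t(u_t)-\mu_t(q_t^{k-1})\big].$$
Then $\sum_tX_t^k=(1-\gamma)R_{k-1}-R_k$.

Condition on all assignments $k_1,\dots,k_T$ and on the randomness used in running the layers below $k$, including the rewards of their rounds. These layers receive no information from layer $k$. On its own rounds, layer $k$ therefore faces a fixed baseline and fixed reward distributions.

For the analysis, extend these rounds to length $T$ with zero rewards, repeating the last comparator arm. Neither taking a subsequence nor this extension increases the movement profile. By Theorem 4.1, except with probability $3\Lambda^4Te^{-\Lambda}$,
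$$\sum_t\mathbb 1[k_t=k]\,X_t^k\ge-C_d\Lambda^5\Phi(u).$$

Now remove the conditioning. The variable $X_t^k$ is determined before $k_t$ is drawn, and $|X_t^k|\le2$. By Azuma–Hoeffding, except with probability $e^{-\Lambda}$,
$$\pi_k\sum_tX_t^k\ge\sum_t\mathbb 1[k_t=k]\,X_t^k-\sqrt{2T\Lambda}.$$
Consequently, for some $B=O_d(\Lambda^5\Phi(u))$,
$$\pi_kR_k\le(1-\gamma)\pi_kR_{k-1}+B .$$
For $k\ge2$ we have $(1-\gamma)\pi_k=\pi_{k-1}$. Also $\pi_0R_0\le1$ and $(1-\gamma)\pi_1R_0\le1$. Induction gives $\pi_kR_k\le1+kB$ for all $k$.

Given the past, $I_t$ has distribution $\sum_k\pi_kq_t^k$. One more application of Azuma–Hoeffding yields
$$\mathrm{Reg}(u)\le\sum_{k=0}^n\pi_kR_k+\sqrt{2T\Lambda}\le(n+1)(1+nB)+\sqrt{2T\Lambda}\le C_d\Lambda^{19}\Phi(u).$$
The failure probability is at most $\big(n(3\Lambda^4T+1)+1\big)e^{-\Lambda}\le\Lambda^{12}Te^{-\Lambda}\le\delta$.

Finally, the quantity $\sum_t\mu_t(u_t)-C_d\Lambda^{19}\Phi(u)$ is deterministic. Apply the bound to one sequence that maximizes it to within one. On the resulting event the bound holds for every $u$ with an additive one, which we absorb into $C_d$. The second inequality of the theorem is (2). □

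### 5.3 Proof of Theorem 4.3

We use the standard hidden-peak construction [2, 7, 13], confined to a cube of side $r$. Fix $r$ and set
$$S=N(r),\qquad h=\lfloor T/S\rfloor,\qquad k=\Big\lceil4\max\big\{1,(r^2h)^{\frac1{d+2}}\big\}\Big\rceil,\qquad \Delta=\frac r{2k}.$$
Divide $[0,r]^d$ into $k^d$ equal cubes with centers $x_j$. Instance $j$ has Bernoulli rewards with mean $1/2+(\Delta-\|a-x_j\|)_+$.

Run any algorithm for $h$ rounds under the constant mean $1/2$. The interior of some cube $j$ receives at most $h/k^d\le h/4$ pulls in expectation. The Kullback–Leibler divergence between the law of this run and its law under instance $j$ is at most $3\Delta^2h/k^d\le1/8$.

By Pinsker's inequality, the interior of cube $j$ receives at most $h/2$ pulls in expectation under instance $j$. The expected regret on that instance is therefore at least $\Delta h/2$.

Now use $S$ consecutive phases of length $h$, extending the last to round $T$. Once the instances of the earlier phases are fixed, the learner's behavior in the next phase is a randomized algorithm to which the argument applies. We can thus choose all the instances in order, before play. Since $Sh\ge T/2$, $h\le T/S$ and $k\le5\max\{1,(r^2h)^{1/(d+2)}\}$,
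$$\mathbb E[\mathrm{DR}(T)]\ge\frac{\Delta T}4\ge\frac1{40}\min\Big\{rT,\ (Sr^d)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}\Big\}.$$

The maximizers satisfy $N_{a^*}(r')=1$ for $r'\ge r$, and $N_{a^*}(r')\le S\le N(r')$ for $r'<r$. Choosing the best $r$ proves the first statement.

For the second, use the same construction with $r=1$ and $S=\lfloor P\rfloor+1\ge(1+P)/2$. Its path length is at most $S-1\le P$. □

## 6 CONCLUSION AND FUTURE WORK

We have shown that the minimax dynamic regret of Lipschitz bandits is determined, up to logarithmic factors, by the number of moves the optimum may make at each distance scale. On the unit interval, path length can replace the number of changes in the optimal rate. For tuning a threshold, as in the application of [11], this means that a best value with bounded total drift can be tracked at the stationary rate, however the rest of the performance curve changes.

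The contribution is theoretical, and we have not run experiments. Our logarithmic factor is unoptimized and much larger than the $\log^2T$ of [13], and we do not claim their refinement to phases of unequal lengths. Reducing this factor is the main step toward a practical method. The proof also relies on the reward distributions being fixed in advance. We leave open the optimal path-length bound for environments that react to the learner.

## A PROOF OF LEMMA 3

Fix $e$ and omit it from the notation. We prove two statements by induction on $W$.

**(a)** Over the targets viable in $W$, the value $G(b,W)$ lies in $(0,V(W)]$ and is nonincreasing from left to right.

**(b)** For every $z\ge0$, at least $V(W)-z$ targets viable in $W$ have $G(b,W)>z$.

Both are immediate when $W$ is a block. Otherwise, let $W'$ be either half of $W$. A target $b\subseteq W'$ is viable in $W$ exactly when it is viable in $W'$ and its *surplus* $G(b,W')-m(W')$ is positive.

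By (a) for $W'$, these surpluses lie in $(0,v(W')]$ and are nonincreasing. For every $z\ge0$, at least $v(W')-z$ of them exceed $z$. This follows from (b) for $W'$ at level $z+m(W')$, and it is trivial if $v(W')=0$.

In the right half, $G(b,W)$ equals the surplus and lies in $(0,v(W^+)]$. In the left half, it equals the surplus plus $v(W^+)$ and lies in $(v(W^+),V(W)]$. This proves (a).

If $z\ge v(W^+)$, the left half supplies at least $v(W^-)-(z-v(W^+))=V(W)-z$ viable targets with $G(b,W)>z$. If $z<v(W^+)$, the left half supplies at least $v(W^-)$ and the right half at least $v(W^+)-z$. This proves (b).

Taking $z=0$ in (b) gives the first statement of the lemma. For the second, take $z=G(b,W)$. By (a), every viable target with a larger value precedes $b$. Hence $j\ge V(W)-G(b,W)$. □
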